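\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{stat}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}[2]{(#1\,|\,#2)}
\newcommand{\mydef}{\triangleq}
\newcommand{\Gq}{\Gamma_{\rm q}}
\newcommand{\Gf}{\Gamma_{\rm f}}
\newcommand{\Gs}{\Gamma_{\rm s}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On feedback realization of quasi-strategies for analytic systems
with a non-decomposable set of disturbances:\\
sharp smoothness and entropy thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
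\maketitle
\noindent UDC 517.977

\begin{abstract}
A real-analytic control system in $\R^n$ is considered whose disturbance
lies in a known, possibly non-decomposable, set $\Omega$. A quasi-strategy
may use the past response of the system to all controls, whereas a
controller sees one motion. We prove that state feedback with memory
nevertheless realizes every quasi-strategy with any prescribed accuracy in
two cases. In the first, the disturbances are piecewise $C^n$ and the
system does not lose accessibility along its motions. In the second, the
disturbances are only measurable, the system is control-affine and
triangular with $r$ blocks of full rank, the control set is a convex body,
and the $\eps$-entropy of $\Omega$ in $L^1$ is $o(\eps^{-1/r})$. If
$\Omega$ is also compact in $L^1$, finitely many inexact measurements
suffice. Both thresholds are sharp: $C^n$ cannot be replaced by
$W^{n,\infty}$, nor $o$ by $O$. For closed constraints and convex velocity
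sets, it follows in both cases that programmed iterations decide whether
retention by feedback is possible with arbitrary accuracy.
\end{abstract}

\noindent\textbf{Keywords:} retention problem, non-decomposable set of
disturbances, quasi-strategy, full-memory strategy, metric entropy.

\section*{Introduction}

Serkov \cite{Se19} applied the method of programmed iterations \cite{Ch}
to the retention problem with a set of disturbances $\Omega$ that need not
be closed under gluing. The solution is a quasi-strategy, which may treat
two disturbances differently as soon as their \emph{bundles} of motions
differ. A controller, however, observes a single motion. For a
non-decomposable $\Omega$ this matters, since the past of a disturbance
carries information about its future, and what is learned about the past
depends on the control applied. The question is whether the solution of
\cite{Se19} can be carried out by feedback.

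For all measurable disturbances, under the saddle point condition, the
corresponding question is settled by the theory of positional games
\cite{KS}. Kryazhimskii \cite{Kr} and Serkov \cite{Se14} proved that
full-memory strategies are as good as quasi-strategies when the disturbance
lies in an \emph{unknown} compact set; the structure of that set is then
not exploited. For a \emph{known} set, the closest result we are aware of
is due to Gomoyunov and Serkov \cite{GS}. It covers finitely many piecewise
continuous disturbances under a distinguishability assumption.

Here the system is analytic, $\Omega$ may be infinite-dimensional, and
distinguishability is proved. Theorem~\ref{th-main} shows that feedback
strategies and quasi-strategies have the same optimal guaranteed result
under either of two conditions. Condition (S) admits \emph{every} set of
piecewise $C^n$ disturbances, compact or not, provided that the system does
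not lose accessibility. The required smoothness is the dimension $n$ of the
state, whatever the nonlinearity and the number of unknown functions.
Condition (M) admits measurable disturbances for full-rank triangular
control-affine systems, under a bound on the entropy of $\Omega$.
Theorem~\ref{th-ret} gives the consequence for retention.
Theorem~\ref{th-sharp} shows that neither threshold can be lowered. In
particular, for sets of merely continuous disturbances the quasi-strategies
of \cite{Se19} can promise strictly more than any feedback achieves.

The proofs rest on controls under which one motion determines the whole
bundle. For unknown \emph{constants} such controls are the universal inputs
of Sussmann \cite{Su}; see also \cite{So}, and \cite{BHOT}, where rough
inputs are used to identify coefficients. A criterion of local
identifiability of time-varying parameters is given in \cite{Ma}. Our
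difficulty is that one control must separate all pairs of unknown
functions, including pairs tailored to that control. The principle that a
rough signal cannot be cancelled by regular coefficients is familiar from
stochastic analysis \cite{HM}. Tracking a model motion goes back to
\cite{KS}.

\section{Statement of the problem}

\paragraph{Notation.}
Let $I\mydef[0,1]$ and $I^t\mydef[0,t]$. We write $\res{F}{C}$ for the
restriction to $C$ of a function, or of a set of functions, $F$. Measurable
functions that agree almost everywhere are identified. The Lebesgue measure
of $Z\subset I$ is $|Z|$, and the norms of $L^1(I)$ and $C(I)$ are
$\|\cdot\|_1$ and $\|\cdot\|_\infty$. A function on $I$ is \emph{piecewise
$C^k$} if it is $C^k$ off a finite set and has one-sided limits everywhere.

\paragraph{Dynamical system.}
Consider the system
\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t),\omega(t)),\qquad t\in I,\qquad x(0)=x_0\in\R^n .
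\end{equation}
Controls and disturbances take values in nonempty compact sets
$U\subset\R^p$ and $V\subset\R^q$. The map $f$ is real-analytic on
$\R^n\times\R^p\times\R^q$, and $|f(x,u,v)|\le{\rm const}\,(1+|x|)$ for
$u\in U$, $v\in V$. Let $\cU$ be the set of all measurable controls, with
the $L^1$ metric. Let $\Omega$ be any nonempty set of measurable
disturbances. Explicit dependence of $f$ on time is included by giving all
disturbances the common coordinate $t$.

The motions $x(u,\omega)=x(\cdot\,;u,\omega)$ lie in a closed ball $\BB$.
Let $K$ be a bound and $L$ a Lipschitz constant for $f$ on
$\BB\times U\times V$. By Gronwall's lemma,
\begin{equation}\label{gron}
\|x(u,\omega)-x(u',\omega')\|_\infty\le
Le^L\bigl(\|u-u'\|_1+\|\omega-\omega'\|_1\bigr).
\end{equation}
Let $R_\omega(t;s,y)$ be the set of points reachable at time $t$ from the
position $(s,y)$ under the disturbance $\omega$, and let
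$R_\omega(t)\mydef R_\omega(t;0,x_0)$. Two disturbances are
\emph{compatible up to $t$}, written $\omega\sim_t\omega'$, if
\[
\res{x(u,\omega)}{I^t}=\res{x(u,\omega')}{I^t}\qquad\forall u\in\cU .
\]

\paragraph{Control procedures.}
A \emph{quasi-strategy} assigns to each $\omega\in\Omega$ a nonempty set
$\alpha(\omega)\subset\cU$ in such a way that
\[
(\omega\sim_t\omega')\Rightarrow
\bigl(\res{\alpha(\omega)}{I^t}=\res{\alpha(\omega')}{I^t}\bigr).
\]
These are exactly the compatibility relation and the quasi-strategies of
\cite{Se19} when a trajectory is understood as the pair
$(x,\int_0^{\,\cdot}u)$, so that the controller remembers its own actions.
We always use \cite{Se19} with this convention.

A \emph{feedback strategy} works in steps, starting from $\tau_0=0$. At
time $\tau_i<1$, knowing $\res{x}{I^{\tau_i}}$, it selects
$\tau_{i+1}\in(\tau_i,1]$ and the control on $[\tau_i,\tau_{i+1})$. For
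each $\omega\in\Omega$ it must reach time $1$ in finitely many steps.

A \emph{sampled strategy} has a fixed finite partition of $I$ and a
tolerance $\nu>0$. At each partition point it receives the current state
with an arbitrary error of norm at most $\nu$. From the measurements
received so far it selects a constant control for the next interval.

Let $\gamma$ be a continuous functional on $C(I,\R^n)$. The guaranteed
result of a procedure is the supremum of $\gamma$ over all motions that it
can produce with $\omega\in\Omega$. Denote the infima of the guaranteed
results over the three classes by $\Gq$, $\Gf$ and $\Gs$. If
$\omega\sim_t\omega'$, then, by induction on its steps, a feedback strategy
produces the same control on $I^t$ against both. Hence
\begin{equation}\label{order}
\Gq\le\Gf\le\Gs .
\end{equation}

\paragraph{Retention problem.}
Let $\mathbf D\subset I\times C(I,\R^n)$ be a closed set containing the
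initial history, such that the inclusion $(t,x)\in\mathbf D$ depends only
on $t$ and $\res{x}{I^t}$. The aim is to keep the motion in the closed set
$\cX\mydef\{x\mid(t,x)\in\mathbf D\ \forall t\in I\}$. Let $\cN$ be the set
of states of the process that satisfy the constraint, and let
$\mathbf A^\sigma(\cN)$ be the limit of the transfinite iterations of the
programmed absorption operator, as defined in \cite{Se19}. We need only the
main theorem of that paper: \emph{the initial state belongs to
$\mathbf A^\sigma(\cN)$ if and only if some quasi-strategy $\alpha$
satisfies $x(u,\omega)\in\cX$ for all $\omega\in\Omega$ and
$u\in\alpha(\omega)$.}

\paragraph{Conditions on the system and the disturbances.}
We say that the system \emph{does not lose accessibility} if
\begin{itemize}
\item[(P)] for all $\omega\in\Omega$, $0\le s<t\le1$ and
$y\in R_\omega(s)$, every analytic function on $\R^n$ that vanishes on
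$R_\omega(t;s,y)$ also vanishes on $R_\omega(t)$.
\end{itemize}
This holds if the sets $R_\omega(t;s,y)$ have interior points. In a pursuit
problem with separated dynamics, interior points in the space of the
controlled object are enough.

For constant disturbances (P) is automatic. Indeed, the point reached from
$y$ by holding given control values for times $\theta_1,\dots,\theta_k$ is
analytic in $\theta\in\R^k$. An analytic function that vanishes at these
points for $\theta_i>0$, $\sum\theta_i=t-s$, does so on the whole
hyperplane $\sum\theta_i=t-s$. Using negative times, one can return
arbitrarily close to $x_0$ and then approach any point of $R_\omega(t)$.

We call the system \emph{triangular with $r$ blocks} if
$x=(x_1,\dots,x_r)$ with $x_i\in\R^{n_i}$ and, putting $x_{r+1}\mydef u$,
\[
\dot x_i=f_i(x_1,\dots,x_{i+1},v),\qquad i=1,\dots,r,
\]
where $f_r$ is affine in $u$ and each matrix
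$B_i(x,v)\mydef\partial f_i/\partial x_{i+1}$ has rank $n_i$ on
$\BB\times V$. An example with $r=2$ is
$\ddot y=a(y,\dot y,v)+b(y,\dot y,v)u$ with $b$ of full row rank. Let
$N(\eps)$ be the least number of closed $L^1$-balls of radius $\eps$,
centred in $\Omega$, that cover $\Omega$. Our two conditions are the
following.
\begin{itemize}
\item[(S)] Every $\omega\in\Omega$ is piecewise $C^n$, and (P) holds.
\item[(M)] The system is triangular with $r$ blocks, $U$ is convex with
nonempty interior, and
$\liminf_{\eps\to0}\eps^{1/r}\log N(\eps)=0$.
\end{itemize}
Condition (S) imposes no bound on the derivatives or on the number of
jumps. Condition (M) implies that $\Omega$ is precompact in $L^1$.

\section{Controls revealing the disturbance}

Call a control $u$ \emph{revealing on $[s,t]$} if, for all
$\omega,\omega'\in\Omega$,
\[
\Bigl(\omega\sim_s\omega'\ \ \&\ \
\res{x(u,\omega)}{I^t}=\res{x(u,\omega')}{I^t}\Bigr)
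\Rightarrow(\omega\sim_t\omega').
\]
In this section we derive from each of (S) and (M) the property
\begin{itemize}
\item[(R)] for all $0\le s<t\le1$ and $u_*\in\cU$, the controls revealing
on $[s,t]$ are dense in
$\cU_*\mydef\{u\in\cU\mid\res{u}{I^s}=\res{u_*}{I^s}\}$.
\end{itemize}
By uniqueness of solutions, $\omega\sim_s\omega'$ implies
$\omega\sim_t\omega'$ as soon as, for every $\tilde u\in\cU$ and
$\tilde x=x(\tilde u,\omega)$,
\begin{equation}\label{same}
f(\tilde x,\tilde u,\omega)=f(\tilde x,\tilde u,\omega')
\quad\text{a.e. on }[s,t].
\end{equation}

\paragraph{Smooth disturbances.}
Call a control $u$ \emph{rich} on an interval $J$ if
$|\{t\in J'\mid u(t)\in O\}|>0$ for every nonempty open interval
$J'\subset J$ and every open set $O$ that meets $U$. For such a control
and a continuous function $\psi$ on $J\times U$,
\begin{equation}\label{rich}
\bigl(\psi(t,u(t))=0\ \text{for a.e. }t\in J\bigr)\Rightarrow(\psi\equiv0).
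\end{equation}
Any control can be made rich by changing it on a set of arbitrarily small
measure. To see this, enumerate the pairs $(J_k,w_k)$ consisting of a
rational subinterval of $J$ and a point of a countable dense subset of $U$.
Choose inductively disjoint nowhere dense compact subsets of the $J_k$, of
positive measures with a small sum, and put $u=w_k$ on the $k$th of them.

\begin{lem}\label{lem-smooth}
Let $\omega$ and $a\colon J\to\R^l$ be of class $C^n$ on an open interval
$J\subset I$. Let $u$ be rich on $J$, and let $x=x(u,\omega)$. Suppose that
$\Phi\colon\R^n\times\R^l\to\R$ is analytic and $\Phi(x(t),a(t))=0$ on $J$.
Then there are $s<t$ in $J$ such that $\Phi(\cdot,a(t))$ vanishes on
$R_\omega(t;s,x(s))$.
\end{lem}

\begin{proof}
Say that a function of $(t,y)$ is of class $\cA^k$ if it locally has the
form $\Psi(y,b(t))$, where $\Psi$ is analytic and $b$ is a vector function
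of class $C^k$. This class is preserved by sums, products, differentiation
in $y$ and substitution of $\cA^k$ functions for $y$. Differentiation in
$t$ maps $\cA^{k+1}$ into $\cA^k$.

Call $d\in\{0,\dots,n\}$ \emph{admissible} if there are a nonempty open
interval $J'\subset J$, a splitting $x=(y,z)\in\R^d\times\R^{n-d}$ of the
suitably permuted coordinates, an open box $Q\subset\R^d$ and a map
$G\colon J'\times Q\to\R^{n-d}$ of class $\cA^{d+1}$ such that
\[
y(t)\in Q,\qquad z(t)=G(t,y(t))\qquad\forall t\in J'.
\]
The number $n$ is admissible, since there is then no $z$. Take the least
admissible $d$ and corresponding $J'$, $Q$, $G$.

\emph{Claim. If $\psi$ is of class $\cA^d$ on $J'\times Q$ and
$\psi(t,y(t))=0$ on $J'$, then $\psi\equiv0$.}

For $d=0$ there is nothing to prove. Let $d\ge1$ and $\psi\not\equiv0$. As
$Q$ is connected, for some $t$ the analytic function $\psi(t,\cdot)$ has a
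zero of finite order at $y(t)$. Let $m\ge1$ be the least such order over
$t\in J'$, attained at $t_0$. Every $y$-derivative of $\psi$ of order $m-1$
vanishes at all points $(t,y(t))$. One of these derivatives, $\chi$, has
$\partial\chi/\partial y_j\ne0$ at $(t_0,y(t_0))$ for some $j$. Near this
point write $\chi=\Psi(y,b(t))$ with $b\in C^d$. The analytic implicit
function theorem gives $y_j(t)=H(y'(t),b(t))$ for $t$ near $t_0$, where $H$
is analytic and $y'$ consists of the other $d-1$ coordinates of $y$.
Substituting this into $G$, we express $(y_j,z)$ through $(t,y')$ by a map
of class $\cA^d$. So $d-1$ is admissible. This contradiction proves the
claim.

Split $f=(f^y,f^z)$ in the same way as $x$. For $w\in U$ put
\[
\psi_w(t,y)\mydef\partial_tG+\partial_yG\,f^y(y,G,w,\omega(t))
-f^z(y,G,w,\omega(t)),\qquad G=G(t,y).
\]
Differentiating $z(t)=G(t,y(t))$ gives $\psi_{u(t)}(t,y(t))=0$ for a.e.\
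$t\in J'$. By \eqref{rich}, $\psi_w(t,y(t))=0$ for all $t\in J'$ and
$w\in U$. Since $d\le n$, the components of $\psi_w$ and the function
$\Phi(y,G(t,y),a(t))$ are of class $\cA^d$. By the claim, they vanish on
$J'\times Q$.

Fix $s\in J'$. If $t>s$ is close enough to $s$, then for every control
$\tilde u$ the solution of
$\dot{\tilde y}=f^y(\tilde y,G(\cdot,\tilde y),\tilde u,\omega)$,
$\tilde y(s)=y(s)$, stays in $Q$ on $[s,t]$. As $\psi_w\equiv0$, the pair
$(\tilde y,G(\cdot,\tilde y))$ is the motion of \eqref{sys} from
$(s,x(s))$. Thus $R_\omega(t;s,x(s))$ lies in the graph of $G(t,\cdot)$,
on which $\Phi(\cdot,a(t))$ vanishes.
\end{proof}

\begin{stat}\label{st-S}
Condition {\rm(S)} implies {\rm(R)}.
\end{stat}

\begin{proof}
It is enough to show that a control $u$ that is rich on $(s,t)$ is
revealing on $[s,t]$. Let $\omega\sim_s\omega'$, and let $x=x(u,\omega)$
coincide with $x(u,\omega')$ on $I^t$. Up to finitely many points, $(s,t)$
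is a union of open intervals $J$ on which both disturbances are $C^n$. Fix
such a $J$ and put
\[
g_w(\theta,\xi)\mydef f(\xi,w,\omega(\theta))-f(\xi,w,\omega'(\theta)),
\qquad w\in U .
\]
By \eqref{rich}, $g_w(\theta,x(\theta))=0$ on $J$ for every $w$. Apply
Lemma~\ref{lem-smooth} to a component of $g_w$ on each subinterval of $J$,
and then apply (P). We find that this component vanishes on
$\{\theta\}\times R_\omega(\theta)$ for a dense set of $\theta\in J$. By
continuity, $g_w(\theta,\tilde x(\theta))=0$ for all $\theta\in J$, all
$w\in U$ and every motion $\tilde x=x(\tilde u,\omega)$. This gives
\eqref{same}.
\end{proof}

\paragraph{Measurable disturbances.}
Assume (M). Passing to the closure of $\Omega$ does not increase
$N(\eps)$, and (R) for the closure implies (R) for $\Omega$. So let
$\Omega$ be compact in $L^1$. Fix $s<1$ and $u_*$ as in (R).

Now write $z=(x,u)$. Let $\varphi(z,v,v')$ be a scalar analytic function
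that is affine in $u$. Denote by $Z(u,\omega,\omega';a,b)$ the set of
$t\in[s,1]$ such that
\[
|\varphi|\le a\quad\text{and}\quad|\partial_z\varphi|\ge b
\quad\text{at the point }\bigl(x(t;u,\omega),u(t),\omega(t),\omega'(t)\bigr).
\]

\begin{lem}\label{lem-entropy}
For every $\kappa\in(0,1)$ the set
\[
\cB(\varphi,\kappa)\mydef\{u\in\cU_*\mid\exists\,\omega,\omega'\in\Omega:\
|Z(u,\omega,\omega';0,\kappa)|\ge\kappa\}
\]
is closed and nowhere dense in $\cU_*$.
\end{lem}

\begin{proof}
Let $u_k\in\cB\mydef\cB(\varphi,\kappa)$ converge to $u$, with witnesses
$\omega_k,\omega'_k$. Along a subsequence all three sequences converge in
$L^1$ and almost everywhere, and the motions converge uniformly. The times
that lie in infinitely many of the sets
$Z(u_k,\omega_k,\omega'_k;0,\kappa)$ form a set of measure at least
$\kappa$. Almost all of them lie in the corresponding set for the limits.
So $\cB$ is closed.

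Let $u^0\in\cU_*$ take its values on $[s,1]$ in a compact subset of the
interior of $U$. By convexity of $U$, such controls are dense. It remains
to find a control outside $\cB$ arbitrarily close to $u^0$.

Let $\cP$ be the space of $\R^p$-valued polynomials of degree at most $r$,
identified with their vectors of coefficients. Fix an arbitrarily small
cube $Q\subset\cP$ centred at $0$. Divide $[s,1)$ into $m$ intervals
$\Delta_j=[t_j,t_j+\tau)$, where $\tau=(1-s)/m$. Define a random control
$u\in\cU_*$ by
\[
u(t_j+\tau\theta)\mydef u^0(t_j+\tau\theta)+P_j(\theta),
\qquad0\le\theta<1,
\]
where the $P_j$ are independent and uniformly distributed in $Q$. Below,
constants do not depend on $m$, $j$, $t$, $\omega$, $\omega'$ or the values
of the $P_j$.

In Steps 1--3 we fix $\omega,\omega'\in\Omega$, a time
$t=t_j+\tau\theta\in\Delta_j$ and the polynomials $P_i$ with $i<j$. Then
$z(t)=(x(t;u,\omega),u(t))$ and
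$F\mydef\varphi(z(t),\omega(t),\omega'(t))$ are functions of $P=P_j\in Q$.

\emph{Step 1: $F$ is nearly a polynomial.} We have $D_P^kx=O(\tau^k)$ on
$\Delta_j$, by induction on $k\ge1$. Indeed, $D_P^kx$ vanishes at $t_j$ and
solves a linear equation with bounded coefficients. Since $f$ is affine in
$u$ and $u$ is affine in $P$, the free term of this equation consists of
bounded multiples of products of lower derivatives of $x$, of total order
$k$ or $k-1$. The free term is therefore $O(\tau^{k-1})$.

As $\varphi$ is affine in $u$ too, $D_P^kF=O(\tau^{k-1})$. So the Taylor
polynomial $T$ of $F$ of degree $r+1$ at $0$ satisfies
\begin{equation}\label{taylor}
|F-T|+|\nabla F-\nabla T|\le C\tau^{r+1}\quad\text{on }Q.
\end{equation}

\emph{Step 2: the control moves $z(t)$ in every direction.} Given
$\chi>0$, call $\Delta_j$ \emph{calm} if
$\int_{\Delta_j}|\omega-v|\le\chi\tau$ for some $v\in V$. We show that
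there are $c,\chi>0$ such that, for small $\tau$, calm $\Delta_j$ and
$\theta\ge\kappa/16$,
\begin{equation}\label{onto}
|(D_Pz(t))^\top\zeta|\ge c\tau^r|\zeta|
\qquad\forall\zeta\in\R^{n+p}\ \ \forall P\in Q .
\end{equation}
Write the derivative of $x_i(t_j+\tau\theta)$ in the direction $H\in\cP$ as
$\tau^{r+1-i}Y_i(\theta)$, and put $Y_{r+1}\mydef H$. The variational
equations become
\[
Y_i'=B_iY_{i+1}+\sum_{k\le i}\tau^{i+1-k}
\frac{\partial f_i}{\partial x_k}Y_k,\qquad Y_i(0)=0,\qquad i=1,\dots,r.
\]
In $L^1(0,1)$ their coefficients differ by $O(\tau+\chi)$ from those of the
system $Y_i'=B_i^0Y_{i+1}$, where $B_i^0\mydef B_i(x(t_j),v)$. The latter
system has the solution
\[
Y_i=B_i^0\cdots B_r^0\,W^{(i-1)}\quad(i\le r),\qquad Y_{r+1}=W^{(r)},
\]
where $W$ is the $r$-fold primitive of $H$ with zero initial data. As $H$
ranges over $\cP$, the polynomial $W$ ranges over $\theta^r\cP$. Hence its
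derivatives of orders $0,\dots,r$ at a point $\theta>0$ are arbitrary. The
matrices $B_i^0$ are surjective, so the map
$H\mapsto(Y_1,\dots,Y_{r+1})(\theta)$ is surjective. By compactness of
$\BB\times V\times[\kappa/16,1]$, its transpose is bounded below uniformly.
This persists for the true variational equations when $\tau$ and $\chi$ are
small. Since $\tau^{r+1-i}\ge\tau^r$, we obtain \eqref{onto}.

\emph{Step 3: a near zero of $F$ is unlikely.} For any polynomial $T$ of
degree at most $r+1$ and any $a,b>0$,
\begin{equation}\label{anti}
\mathsf P\bigl(|T(P)|\le a,\ |\nabla T(P)|\ge b\bigr)\le Ca/b .
\end{equation}
Indeed, at such a point some partial derivative has modulus at least
$b'=b/\sqrt{\dim\cP}$. On each line in the corresponding direction, $T$ has
at most $r+1$ intervals of monotonicity. Each of them contains a set of
such points of length at most $2a/b'$. Fubini's theorem gives \eqref{anti}.

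For $\lambda>0$ put $Z\mydef Z(u,\omega,\omega';\lambda\tau^r,\kappa/2)$.
Let $\Delta_j$ be calm, $\theta\ge\kappa/16$, and $\tau$ small in terms of
$\lambda$. By \eqref{taylor} and \eqref{onto}, the inclusion $t\in Z$
implies $|T(P)|\le2\lambda\tau^r$ and $|\nabla T(P)|\ge c\kappa\tau^r/4$.
By \eqref{anti}, we can fix $\lambda$, independently of $\tau$, so that the
conditional probability of $t\in Z$ is at most $\kappa/16$.

\emph{Step 4: one pair of disturbances.} The variable
$X_j\mydef|Z\cap\Delta_j|/\tau\in[0,1]$ depends only on the $P_i$ with
$i\le j$. Let $\hat X_j$ be its conditional expectation given the $P_i$
with $i<j$. By Step 3, $\hat X_j\le\kappa/8$ for calm $\Delta_j$.

As $m\to\infty$, the averages of $\omega$ over the intervals $\Delta_j$
converge to $\omega$ in $L^1$, uniformly on the compact set $\Omega$. An
interval on which the mean deviation of $\omega$ from its average is at
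most $\chi/2$ is calm. So for large $m$, uniformly in $\omega$, the
intervals that are not calm have total length at most $\kappa/8$. Hence
$\tau\sum_j\hat X_j\le\kappa/4$, and the Azuma--Hoeffding inequality gives
\begin{equation}\label{azuma}
\mathsf P\bigl(|Z|\ge\kappa/2\bigr)\le
\mathsf P\Bigl(\sum_j(X_j-\hat X_j)\ge\kappa m/4\Bigr)\le e^{-\kappa^2m/32}.
\end{equation}

\emph{Step 5: all pairs.} Take an $\eps$-net of $\Omega$ with $N(\eps)$
points, and replace $\omega,\omega'$ by the nearest points of the net.
Outside a set of measure at most $\kappa/2$, their values change by at most
$4\eps/\kappa$. There, by \eqref{gron}, the values of $\varphi$ and
$\partial_z\varphi$ change by at most $C_1\eps$. Let $\eps$ be small, in
particular $C_1\eps\le\kappa/2$. Take the largest $m$ for which
$\lambda\tau^r\ge C_1\eps$. Then $m\ge c_1\eps^{-1/r}$ with $c_1>0$. If
$u\in\cB$, the event in \eqref{azuma} occurs for some pair from the net.
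Therefore
\[
\mathsf P(u\in\cB)\le N(\eps)^2\exp\bigl(-c_1\kappa^2\eps^{-1/r}/32\bigr).
\]
By (M), this is less than $1$ for some arbitrarily small $\eps$. Since the
cube $Q$ was arbitrarily small, $u^0$ is a limit of controls outside $\cB$.
\end{proof}

\begin{stat}\label{st-M}
Condition {\rm(M)} implies {\rm(R)}.
\end{stat}

\begin{proof}
Consider the components of $g(z,v,v')\mydef f(z,v)-f(z,v')$ and their
partial derivatives in $z$ of all orders. They form a countable family of
functions $\varphi$, each affine in $u$. The space $\cU_*$ is complete. By
Lemma~\ref{lem-entropy} and Baire's theorem, the controls lying in none of
the sets $\cB(\varphi,1/k)$, $k\ge2$, are dense in it.

Let $u$ be such a control, and let $\omega,\omega'\in\Omega$. The sets
$Z(u,\omega,\omega';0,1/k)$ increase with $k$ and have measure less than
$1/k$, so they are null. Thus, for almost every time in $[s,1]$ and every
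$\varphi$ in the family, $\varphi=0$ implies $\partial_z\varphi=0$.

If the two motions coincide on $I^t$, then $g$ vanishes along them almost
everywhere on $[s,t]$. By induction on the order, so do all its
$z$-derivatives. By analyticity,
$f(\cdot,\cdot,\omega(\theta))\equiv f(\cdot,\cdot,\omega'(\theta))$ for
a.e.\ $\theta\in[s,t]$. This gives \eqref{same}.
\end{proof}

\section{Feedback strategies solving the retention problem}

\paragraph{Realization of a quasi-strategy.}
The controller will follow the quasi-strategy with a small lag. The
disturbances need not have a common modulus of continuity, so the lag is
shortened whenever the observed error grows too fast.

\begin{stat}\label{st-real}
Assume {\rm(R)}. Let $\Omega$ be precompact in $L^1$ or consist of
piecewise continuous functions. Then for every quasi-strategy $\alpha$ and
every $\eps>0$ there is a feedback strategy whose motion $x$ against any
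$\omega\in\Omega$ satisfies $\|x-x(\bar u,\omega)\|_\infty\le\eps$ for some
$\bar u\in\alpha(\omega)$. In the precompact case the times $\tau_i$ can be
fixed in advance.
\end{stat}

\begin{proof}
Fix $\eta>0$ and $\delta_0\in(0,\eta]$, and put
$\delta_k\mydef4^{-k}\delta_0$. The strategy keeps a stage number $k$, the
starting time $s_k$ of the current stage, and a model control $\bar u$.
Initially $k=0$ and $s_0=0$. At negative times $\bar u$ equals a fixed
point of $U$. At each time $\tau_i$ two properties will hold:
\begin{itemize}
\item[(a)] the observed history determines the $\sim_{\tau_i}$-class of
$\omega$;
\item[(b)] $\bar u$ has been chosen on $I^{\tau_i}$, as a function of this
history, and belongs to $\res{\alpha(\omega)}{I^{\tau_i}}$.
\end{itemize}
Both are trivial at $\tau_0=0$. By (a) and (b), the controller knows the
model motion $\bar x\mydef x(\bar u,\omega)$ on $I^{\tau_i}$, and hence the
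error $E(t)\mydef e^{-Lt}|x(t)-\bar x(t)|$. It tests the inequality
\begin{equation}\label{test}
E(\tau_i)-E(s_k)\le\eta(\tau_i-s_k)+2^{-k}\eta .
\end{equation}
If the test fails, it increases $k$ by one and starts the new stage at
$\tau_i$. In either case it puts $\tau_{i+1}\mydef\min\{\tau_i+\delta_k,1\}$.
Using (R), it continues the applied control so that it is revealing on
$[\tau_i,\tau_{i+1}]$ and differs there from $\bar u(\cdot-\delta_k)$ by at
most $\delta_k(\tau_{i+1}-\tau_i)$ in $L^1$.

Then (a) holds at $\tau_{i+1}$. The set
$\res{\alpha(\omega)}{I^{\tau_{i+1}}}$ depends only on the
$\sim_{\tau_{i+1}}$-class of $\omega$, and it contains an extension of
$\bar u$. Choosing one gives (b).

Let $t$ belong to stage $k$, and write $s=s_k$, $\delta=\delta_k$. A shift
of the variable of integration gives
\[
\Bigl|\int_s^t\bigl[f(\bar x,\bar u(\cdot-\delta),\omega)
-f(\bar x,\bar u,\omega)\bigr]\Bigr|
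\le2K\delta+LK\delta
+L\int_s^{t-\delta}|\omega(\theta+\delta)-\omega(\theta)|\,d\theta ,
\]
where the last integral is omitted if $t<s+\delta$. For the applied control
$u$ we also have
\[
\int_s^t|f(x,u,\omega)-f(\bar x,\bar u(\cdot-\delta),\omega)|
\le L\delta+L\int_s^t|x-\bar x| .
\]
Gronwall's lemma now yields, with $C\mydef2K+LK+L$,
\begin{equation}\label{lag}
E(t)-E(s_k)\le C\delta_k
+L\int_{s_k}^{t-\delta_k}|\omega(\theta+\delta_k)-\omega(\theta)|\,d\theta .
\end{equation}

If $\Omega$ is precompact, translations are continuous in $L^1$ uniformly
on $\Omega$. We then choose $\delta_0$ so that for $k=0$ the right side of
\eqref{lag} is at most $\eta$ for all $\omega\in\Omega$. The test never
fails, and the partition is fixed.

If $\omega$ is piecewise continuous with $M$ jumps, the integral in
\eqref{lag} is at most
$\mu(\delta_k)(t-s_k)+M\delta_k\operatorname{diam}V$, where $\mu$ is a
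common modulus of continuity of its pieces. Since $\delta_k=o(2^{-k})$, the
test cannot fail once $k$ is large. So for this $\omega$ there are finitely
many stages and finitely many steps. In both cases (b) at time $1$ gives
$\bar u\in\alpha(\omega)$.

Finally, $E$ is Lipschitz with constant $C'\mydef2K(1+L)$. Every time $t$
of stage $k$ comes at most $\delta_k$ after a time of that stage at which
\eqref{test} held. Hence
$E(t)-E(s_k)\le\eta(t-s_k)+2^{-k}\eta+C'\delta_k$. Summing over the stages,
we obtain $\|x-\bar x\|_\infty\le e^L(3+2C')\eta$, which is at most $\eps$
for small $\eta$.
\end{proof}

\paragraph{Inexact measurements.}
The functional $\gamma$ is uniformly continuous on the compact set of
$K$-Lipschitz paths starting at $x_0$. We use this without further mention.

\begin{stat}\label{st-samp}
Let $\Omega$ be compact in $L^1$. Suppose that a feedback strategy with
fixed times $\tau_0<\dots<\tau_l$ ensures $\gamma(x)<c$ for every
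$\omega\in\Omega$. Then $\Gs\le c$.
\end{stat}

\begin{proof}
The histories $h=\res{x}{I^{\tau_i}}$ produced by the strategy form a tree
with levels $i=0,\dots,l$. A node $h$ of level $i$ determines the control
$u_h$ on $I^{\tau_{i+1}}$, or on $I$ if $i=l$. Put
\[
d_h(\omega)\mydef\max_{t\le\tau_i}|x(t;u_h,\omega)-h(t)| .
\]
This function is continuous on $\Omega$. Its zero set $\Omega_h$ is compact
and consists of the disturbances that produce $h$. For $i<l$, the set
$\Omega_h$ is the union of the sets $\Omega_{h'}$ over the children $h'$ of
$h$.

We define relatively open sets $O_h\supset\Omega_h$ by backward induction.
For a leaf, let $O_h\mydef\{\omega\in\Omega\mid\gamma(x(u_h,\omega))<c\}$.
Let $h$ be any other node. For each child $h'$, compactness of
$\Omega\setminus O_{h'}$ gives $\rho_{h'}>0$ with
$\{d_{h'}<3\rho_{h'}\}\subset O_{h'}$. Select finitely many children such
that the sets $\{d_{h'}<\rho_{h'}\}$ cover $\Omega_h$, and let $O_h$ be the
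union of these sets. Starting from the root and keeping only selected
children, we get a finite tree. Let $\rho$ be the least of the numbers
$\rho_{h'}$ in it. At the root, $O_h=\Omega$.

At each node of the finite tree, approximate in $L^1$ the control for the
next step by a $U$-valued step function. Take a partition containing all
the $\tau_i$ and all jumps of these functions. The sampled strategy moves
down the finite tree and applies these step functions. Let the
approximation errors, the mesh and the tolerance be small. Then, by
\eqref{gron}, after the step made at a node $h$ of level $i$ the polygonal
line $y$ through the measurements differs from $x(u_h,\omega)$ by less than
$\rho$ on $I^{\tau_{i+1}}$. The strategy passes to any selected child $h'$
with $\max|y-h'|<2\rho_{h'}$.

If $\omega\in O_h$, such a child exists. Every such child has
$d_{h'}(\omega)<3\rho_{h'}$, so $\omega\in O_{h'}$. The strategy therefore
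ends at a leaf $h$ with $\gamma(x(u_h,\omega))<c$. By \eqref{gron}, the
actual motion is as close to $x(u_h,\omega)$ as we wish, uniformly in
$\omega$.
\end{proof}

\paragraph{Main results.}

\begin{theo}\label{th-main}
Let the analytic system \eqref{sys} and the set $\Omega$ satisfy {\rm(S)}
or {\rm(M)}. Then every quasi-strategy is realized by feedback with any
prescribed accuracy, in the sense of Proposition~\ref{st-real}, and
\[
\Gf=\Gq
\]
for every continuous functional $\gamma$. If in addition $\Omega$ is
compact in $L^1$, then $\Gs=\Gq$.
\end{theo}

\begin{proof}
Property (R) holds by Proposition~\ref{st-S} or~\ref{st-M}, so
Proposition~\ref{st-real} applies. Given $c>\Gq$, apply it with a small
$\eps$ to a quasi-strategy whose guaranteed result is less than $c$. The
resulting feedback strategy ensures $\gamma(x)<c$. For compact $\Omega$ its
times are fixed, and Proposition~\ref{st-samp} gives $\Gs\le c$. It remains
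to use \eqref{order}.
\end{proof}

\begin{theo}\label{th-ret}
Assume {\rm(S)} or {\rm(M)}, and let the sets $f(x,U,v)$ be convex, as they
always are under {\rm(M)}. For a closed constraint $\mathbf D$ the
following are equivalent:
\begin{itemize}
\item[\rm(i)] the initial state belongs to $\mathbf A^\sigma(\cN)$;
\item[\rm(ii)] for every $\eps>0$ some feedback strategy keeps the motion
within distance $\eps$ of $\cX$ for all $\omega\in\Omega$.
\end{itemize}
If $\Omega$ is compact in $L^1$, the strategies in {\rm(ii)} can be taken
to be sampled.
\end{theo}

\begin{proof}
If (i) holds, the theorem of \cite{Se19} gives $\Gq=0$ for
$\gamma=\operatorname{dist}(\cdot,\cX)$. Theorem~\ref{th-main} then gives
(ii) and the last assertion.

Assume (ii), and let $x_k(\omega)$ be the motions of the strategy for
$\eps=1/k$. By convexity and Filippov's theorem, the motions under a fixed
$\omega$ form a compact set. Let $x_\infty(\omega)$ be the limit of
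$x_k(\omega)$ along a free ultrafilter, the same for all $\omega$
(cf.\ \cite[Section~2]{BLW}). Then $x_\infty(\omega)\in\cX$, and
$\omega\sim_t\omega'$ implies $x_\infty(\omega)=x_\infty(\omega')$ on $I^t$.
Put $\alpha(\omega)\mydef\{u\in\cU\mid x(u,\omega)=x_\infty(\omega)\}$;
this set is nonempty. Let $\omega\sim_t\omega'$, $u\in\alpha(\omega)$ and
$u'\in\alpha(\omega')$. The control equal to $u$ on $I^t$ and to $u'$
afterwards belongs to $\alpha(\omega')$. So $\alpha$ is a quasi-strategy
that keeps the motions in $\cX$, and the theorem of \cite{Se19} gives (i).
\end{proof}

\section{Sharpness of the conditions}

\paragraph{The two thresholds.}
At the critical regularity a disturbance can imitate the response of the
system to the control and so hide behind it.

\begin{theo}\label{th-sharp}
For every $n\ge1$ there are a polynomial system in $\R^n$ with $U=[-1,1]$
and a set $\Omega$ with the following properties. The system is triangular
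with $n$ blocks and satisfies {\rm(P)}. The set $\Omega$ is bounded in
$W^{n,\infty}$ and compact in $C^{n-1}$, and
$\log N(\eps)=O(\eps^{-1/n})$. Nevertheless, for $\gamma(x)=|x_1(1)|$,
\[
\Gq=0,\qquad\Gf\ge\frac1{4\,n!}\,.
\]
For the constraint $x_1(1)=0$, assertion {\rm(i)} of Theorem~\ref{th-ret}
holds and assertion {\rm(ii)} fails.
\end{theo}

\begin{proof}
Consider the equation
\[
y^{(n)}=u+v_1y+v_2,\qquad x=(y,\dot y,\dots,y^{(n-1)}),\qquad x_0=0 .
\]
It is triangular with $n$ blocks. Every $C^n$-small perturbation of a
motion with $u=0$ that keeps the initial data is again a motion. So the
reachable sets have interior points, and (P) holds.

Let $\Lambda w$ be the $n$-fold primitive of $w$ with zero data at $t=0$.
Choose $a,\beta\in C^\infty(I)$ such that $0<a\le1/4$ on $(0,1/2)$, $a=0$
on $[1/2,1]$, and $\beta\ge0$ is supported in $(3/4,1)$ with
$(\Lambda\beta)(1)=3/(4\,n!)$. Let $\Omega$ consist of
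\[
\omega_*\mydef(0,-\beta)\qquad\text{and}\qquad
\omega_w\mydef(a,\ \beta-a\Lambda w),\quad w\in\cU,
\]
and let $V$ be a compact set containing their values. The set $\Lambda\cU$
is bounded in $W^{n,\infty}$ and compact in $C^{n-1}$, hence so is
$\Omega$. A bounded subset of $W^{n,\infty}$ has entropy $O(\eps^{-1/n})$
even in the uniform norm \cite{KT}.

Let $\omega=(v_1,v_2)$ and $\omega'=(v_1',v_2')$ in $\Omega$ be compatible
up to $t>0$. Then $(v_1-v_1')y+v_2-v_2'=0$ on $I^t$ along every motion
under $\omega$. As $v_1\ge0$, the controls $u=\pm1$ give different values
of $y$ at every positive time. So $\omega=\omega'$ on $I^t$. In particular,
$\omega_*$ is not compatible with any $\omega_w$ up to a positive time.
With $y^0(t)\mydef-3t^n/(4\,n!)$, the formulas
\[
\alpha(\omega_*)\mydef\{3/4\},\qquad
\alpha(\omega_w)\mydef\{-3/4-ay^0+a\Lambda w\}
\]
therefore define a quasi-strategy. Its controls are admissible because
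$|y^0-\Lambda w|\le1$ on $[0,1/2]$. Its motions are $-(y^0+\Lambda\beta)$
and $y^0+\Lambda\beta$, and both vanish at $t=1$. So $\Gq=0$ and (i) holds.

Now take any feedback strategy, and let $w$ be the control that it produces
against $\omega_*$. On $[0,1/2]$ the function $y=\Lambda w$ solves the
equation with control $w$ under both $\omega_*$ and $\omega_w$. By
induction on the steps, the strategy produces the same control and the same
motion on $[0,1/2]$ against these two disturbances. After time $1/2$ we
have $v_1=0$, and a change of control alters $y(1)$ by at most
$2\cdot2^{-n}/n!\le1/n!$. The terms $\pm\beta$ separate the two values of
$y(1)$ by $3/(2\,n!)$. So these values differ by at least $1/(2\,n!)$, and
one of them has modulus at least $1/(4\,n!)$.
\end{proof}

\paragraph{The remaining assumptions.}
In the next two examples $x_0=0$, all disturbances are $C^\infty$, and
$\beta\ge0$ is smooth and supported in $(3/4,1)$, with $\int\beta=3/4$.

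\emph{Condition {\rm(P)}, and the rank condition in {\rm(M)}, cannot be
dropped.} Let
\[
\dot x_1=v_1u_1,\qquad\dot x_2=u_2+v_2x_1+v_3,\qquad U=[-1,1]^2,\qquad
\gamma(x)=|x_2(1)| .
\]
Take smooth $a_1,a_2\colon I\to[0,1/7]$ that are positive exactly on
$(0,1/8)$ and on $(1/8,1/2)$, respectively. Let $\Omega$ consist of
$\omega_*=(a_1,0,-\beta)$ and $\omega_c=(a_1,a_2,\beta-ca_2)$, $|c|\le1$.
No two of these are compatible up to a time $t>1/8$. Put $u_1=0$, and put
$u_2=0$ until time $1/8$. Afterwards put $u_2=6/7$ for $\omega_*$ and
$u_2=-6/7+ca_2$ for $\omega_c$. This quasi-strategy gives $\Gq=0$. On the
other hand, let $c$ be the value of $x_1(1/8)$ that a feedback strategy
produces against $\omega_*$. Its motions against $\omega_*$ and $\omega_c$
coincide until time $1/2$. As above, $\Gf\ge1/4$.

\emph{Analyticity cannot be weakened to $C^\infty$.} Let
\[
\dot x=u+v_1\chi(x)+v_2,\qquad U=[-1,1],\qquad\gamma(x)=|x(1)|,\qquad
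\Omega=\{(0,-\beta),(1,\beta)\},
\]
where $\chi$ is smooth and bounded, zero for $x\le1/4$ and positive for
$x>1/4$. The two disturbances are compatible exactly up to time $1/4$.
Taking $u=0$ until then, and afterwards $u=1$ for the first and $u=-1$ for
the second, gives $\Gq=0$. Suppose that a feedback strategy achieves
$|x(1)|<1/8$ against the first disturbance. Then $x(3/4)>3/8$, so $x$ first
reaches $1/4$ at a time $t_*\in[1/4,3/4]$. Against the second disturbance
the motion is the same until $t_*$, and therefore
$x(1)\ge1/4-(1-t_*)+3/4\ge1/4$. Hence $\Gf\ge1/8$.

\end{document}
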